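\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\smax}{s_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On the Limits of End-to-End Training: One Plug-in Denoiser Matches Learned Iterations of Subquadratic Budget on Rotationally Invariant Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Learning-based iterative methods either plug a generic denoiser into a fixed scheme or train their modules end to end on the forward operator. Convergence theory does not say whether the second approach reconstructs better. This paper answers the question for linear problems in large dimension $n$ with uniformly random right singular vectors, bounded singular values that do not vanish on average, a fixed positive level of Gaussian noise, and unit-norm signals from an arbitrary distribution. Consider any method that applies the operator $Q$ times and whose weights carry $S$ nats of information about it, with $(S+n)Q\le cn^2$ for a small constant $c$. Its architecture, safeguards and computing power are unrestricted. We prove that every signal distribution has a single denoiser, with a dimension-free Lipschitz constant, that competes with all these methods. A bounded number of message passing iterations with this denoiser matches the squared error of each method up to $\varepsilon$, on all but an $\varepsilon$ fraction of instances. This holds on the same data for noise levels outside a set of measure $\varepsilon$, and with no exceptional levels if the plug-in scheme receives noise smaller by the factor $1-\varepsilon$. The order $n^2$ of the budget cannot be improved. The denoiser is shown to exist and is not claimed to be efficiently computable.
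\end{abstract}
\begin{IEEEkeywords}
Inverse problems, learning-based iteration, plug-and-play, end-to-end training, approximate message passing.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{any} tasks in imaging and statistics ask for a signal $x\in\R^n$ given noisy values of $Tx$, where $T$ is an ill-conditioned or rank-deficient matrix. The traditional approach minimizes a model $\Psi=f+g$, with a fidelity $f$ and a prior $g$ that is often nonconvex. Learning-based methods keep the iterative form of the numerical solvers and replace some of their steps by trained modules. Liu et al.~\cite{fima} described such methods by the update
\begin{equation}
x^{k+1}=\mathcal A_g\circ\mathcal A_f(x^k).\label{eq:mod}
\end{equation}
Their Flexible Iterative Modularization Algorithm (FIMA) adds an acceptance test and a proximal gradient step, in order to reach critical points of $\Psi$ whatever the modules are.

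A guarantee that holds for all modules cannot tell us which ones to use, and the choice matters. In the experiments of~\cite{fima}, solvers of the same nonconvex model differ by as much as 3\,dB. The best results come from a simple pair: a ridge regression for $\mathcal A_f$ and a network trained for denoising for $\mathcal A_g$. This pair seems to leave much unused. The modules could keep a memory, carry many channels, or switch between branches as FIMA does. Above all, they could be trained end to end on the operator with which they will be deployed.

Whether these options improve the reconstruction is not settled by the available optimality theorems for first-order methods~\cite{cmw,mw}. Those theorems assume independent signal entries, a fixed number of iterations, and regular modules chosen independently of the operator. Images violate the first assumption, safeguards are discontinuous, and end-to-end training makes the modules depend on the operator.

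This paper removes these restrictions for operators whose right singular vectors are uniformly random. Its contributions are the following.
\begin{enumerate}
\item We measure a learned method by the number $Q$ of times it applies the operator and by the information $S$ that its weights hold about the operator. If $(S+n)Q$ is a small multiple of $n^2$, then with high probability its error is bounded below through a scalar recursion that involves only denoising and ridge regression (Proposition~\ref{prop:schedule}).
\item For every distribution of unit-norm signals, one plug-in scheme of the form~\eqref{eq:mod} matches all these methods up to $\varepsilon$, instance by instance, within a dimension-free number of iterations. Its denoiser depends neither on the operator nor on the competitor. The comparison holds after a slight reduction of the noise (Theorem~\ref{thm:main}), and on the same data at most noise levels (Theorem~\ref{thm:same}).
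\item The order $n^2$ is sharp (Proposition~\ref{prop:sharp}). For a network with a bounded number of operator calls, $o(n^2)$ operator-specific bits give no asymptotic gain in this sense, while $O(n^2)$ bits can turn failure into recovery.
\end{enumerate}

\section{Related Work}

\subsection{Limits of First-order Solvers}

Celentano, Montanari and Wu~\cite{cmw} proved that Bayes approximate message passing (AMP) is optimal among a general class of first-order methods for Gaussian matrices. Montanari and Wu~\cite{mw} extended this to non-separable Lipschitz updates that are independent of the matrix. Dudeja, Liu and Ma~\cite{dlm} obtained an analogue for spiked matrices with rotationally invariant noise. These are the closest results to ours. They concern a fixed number of iterations and priors described by a scalar law. Other limits are known for low-degree polynomials in the spiked Wigner model~\cite{fjsw}, for convex regularization under rotationally invariant designs~\cite{tyr}, and for matrix-vector algorithms in linear algebra~\cite{ser,dem}. Our use of likelihood ratios for adaptive queries is in the spirit of~\cite{ser}.

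\subsection{Learning-based Iterative Methods}

Unrolled networks~\cite{lista} are trained for a given operator, whereas plug-and-play methods~\cite{pnp} reuse a denoiser. Safeguards that enforce convergence are studied in~\cite{fima,moeller,heaton}. Denoisers were inserted into AMP in~\cite{damp}. The plug-in scheme used below is vector (or orthogonal) AMP~\cite{vamp,oamp}, with a different rule for estimating one parameter. Its state evolution for Lipschitz denoisers is due to Fletcher et al.~\cite{plugin}. We claim neither the scheme nor its state evolution as new.

There is earlier evidence for our conclusion within particular architectures. End-to-end training of unrolled vector AMP was observed to return the parameters prescribed by theory~\cite{lvamp}. State evolution was used in~\cite{ldamp} to argue that the denoisers of an AMP network may be trained separately. Unrolled AMP provably learns the Bayes denoisers for product priors~\cite{karan}. Here the competitor and the prior are both arbitrary.

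Our treatment of trained weights borrows the idea of presampling and multi-instance arguments from cryptography~\cite{unruh,cglq}. The construction of the denoiser uses reverse hypercontractivity, as in coding converses~\cite{lhv}, and Gaussian smoothing, as in~\cite{damp,cohen}.

\section{The Main Results}

A \emph{standard noise} is a vector with law $\mathcal N(0,I/n)$ in $\R^n$, so its norm is close to one. We study
\begin{equation}
y=Tx+\sigma w,\qquad T=\Sigma O.\label{eq:model}
\end{equation}
Here $x$ has an arbitrary law $\cP$ on the unit sphere, $O$ is a Haar distributed orthogonal matrix, $w$ is a standard noise, and the three are independent. The $n\times n$ matrix $\Sigma$ is known and may have zero rows. Fix $\beta\in(0,1/2)$. The pair $(\Sigma,\sigma)$ is \emph{admissible} if
$$
\|\Sigma\|\le1,\qquad \|\Sigma\|_F^2\ge\beta n,\qquad \beta\le\sigma\le1 .
$$
There is no bound on the condition number. We put $\smax=4/\beta^2$. All proofs are in the Appendix.

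\subsection{An Abstract Model of Learned Iterations}

\begin{defi}\label{def:method}
An \emph{$(S,Q,K)$-method} has weights $\theta$, a random element of a standard Borel space, such that $(\theta,O)$ is independent of $(x,w)$ and the mutual information $I(\theta;O)$ is at most $S$ nats. It runs $K\ge1$ rounds. Each round makes a prescribed positive number of forward queries $v\mapsto Ov$, followed by a prescribed positive number of adjoint queries $u\mapsto O^\top u$. There are $Q$ queries in total. Every query, and the output $\hat x$, is a Borel function of $\theta$, $y$ and all earlier answers. These functions may depend on $\cP$, $\Sigma$ and $\sigma$.
\end{defi}

A product with $T$ or $T^\top$ costs one query. Applying any function of $T^\top T$, such as an exact ridge solve, costs one round. Random seeds are included in $\theta$.

\begin{remark}
The training procedure may inspect all of $O$ and take unlimited time. If its result is stored in $N$ bits, then $S\le N$. Weights obtained without the operator, such as a pretrained denoiser or diffusion model of any size, add nothing to $S$.
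\end{remark}

\subsection{The Plug-in Scheme}

Let $\cB$ be the closed ball of radius $2$ in $\R^n$. A denoiser $D:\R^n\to\cB$ is \emph{$\Lambda$-regular} if it is $C^1$ and both $D$ and $n^{-1}\dv D$ are $\Lambda$-Lipschitz. For a standard noise $\xi$, we call $x+\xi/\sqrt s$ an \emph{observation of precision $s$}. Define
$$
m_x(s)=\E\|D(x+\xi/\sqrt s)-x\|^2,\qquad
M_\sigma(\gamma)=\frac1n\tr\Big(\gamma I+\frac{\Sigma^\top\Sigma}{\sigma^2}\Big)^{-1},\qquad
\psi_\sigma(\gamma)=\frac1{M_\sigma(\gamma)}-\gamma .
$$
The expectation is over $\xi$ only. Alg.~\ref{alg} alternates a ridge solve and a denoiser, each followed by an extrapolation. Steps 3--4 play the role of $\mathcal A_f$ and Steps 5--7 that of $\mathcal A_g$.

\begin{algorithm}
\caption{Plug-in vector AMP}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $y$, its noise level $\sigma$, a denoiser $D$, and $\Gamma\ge1$.
\STATE $v^0=0$, $\gamma^0=1$.
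\FOR{$k=0,1,\dots$}
\STATE $p^k=\arg\min_p\ \sigma^{-2}\|y-Tp\|^2+\gamma^k\|p-v^k\|^2$.
\STATE $r^k=v^k+(p^k-v^k)/(1-\gamma^kM_\sigma(\gamma^k))$.
\STATE $x^k=D(r^k)$ and $\alpha^k=n^{-1}\dv D(r^k)$.
\STATE $v^{k+1}=(x^k-\alpha^kr^k)/(1-\alpha^k)$, or $v^{k+1}=0$ if $\alpha^k\ge1$.
\STATE $1/\gamma^{k+1}=$ the point of $[1/\Gamma,1]$ nearest to $\|v^{k+1}-r^k\|^2-\|r^k\|^2+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Comparison via Scalar Schedules}

The error of a learned method need not concentrate, because $\cP$ may mix easy and hard signals. We therefore describe each outcome separately.

\begin{defi}\label{def:schedule}
Given $D$, $\Gamma$, $K$ and a tolerance $\eta\in(0,1)$, a \emph{schedule} for a pair $(x,\hat x)$ consists of an integer $1\le J\le K+1$ and numbers $0=s_0\le\dots\le s_{J-1}$ and $\gamma_1,\dots,\gamma_J\in[1,\Gamma]$ such that
\begin{align}
m_x(s)&\le\frac1{\gamma_j+s}+\eta &&\text{for }1\le j\le J\text{ and }s\in[s_{j-1}+\eta,\smax],\label{S1}\\
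s_j&\le\psi_\sigma(\gamma_j)+\eta &&\text{for }1\le j<J,\label{S2}\\
\|\hat x-x\|^2&\ge\frac1{\gamma_J+s_{J-1}}-\frac1\Gamma .\label{S3}
\end{align}
\end{defi}

Condition~\eqref{S1} says that $D$ can reproduce the progress made by the forward queries of round $j$. Condition~\eqref{S2} says that a ridge solve can reproduce the progress made by its adjoint queries.

\begin{prop}\label{prop:schedule}
For all $\beta$, $\Gamma\ge1$ and $\eta\in(0,1)$ there are positive $c,\Lambda,n_0$ such that, for every $n\ge n_0$ and every $\cP$, some $\Lambda$-regular denoiser has the following properties.
\begin{enumerate}
\item[(a)] $m_x(s)\le1/(1+s)+\eta$ for all unit vectors $x$ and all $s\in[\eta,\smax]$.
\item[(b)] For every admissible $(\Sigma,\sigma)$ and every $(S,Q,K)$-method with $(S+n)Q\le cn^2$, the pair $(x,\hat x)$ has a schedule with probability at least $1-\eta$.
\end{enumerate}
\end{prop}

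The proof has three parts. The trained weights are first exchanged for a small number of extra forward queries. The operator is then replaced by Gaussian observations of $x$, at the price of a factor $e^{an}$ in probability with $a$ small. This turns the method into a denoiser that succeeds with a tiny but controlled probability. Finally, such denoisers are amplified and merged into one regular denoiser. Comparing a schedule with the trajectory of Alg.~\ref{alg} gives the main theorem.

\begin{thm}\label{thm:main}
For all $\varepsilon,\beta\in(0,1/2)$ there are positive $c,\Lambda,\Gamma,K_0,n_0$ such that, for every $n\ge n_0$ and every law $\cP$ on the unit sphere, some $\Lambda$-regular denoiser has the following property. Let $(\Sigma,\sigma)$ be admissible, and let $\hat x$ be the output on~\eqref{eq:model} of any $(S,Q,K)$-method with
\begin{equation}
(S+n)\,Q\le cn^2.\label{eq:budget}
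\end{equation}
Let $x^k$ be generated by Alg.~\ref{alg} from $Tx+\sigma'w$, where $\sigma'=(1-\varepsilon)\sigma$. Then, with probability at least $1-\varepsilon$,
$$
\|x^k-x\|^2\le\|\hat x-x\|^2+\varepsilon\qquad\text{for all }k\text{ with }\min\{K,K_0\}\le k\le K_0 .
$$
\end{thm}

\begin{remark}
The iterate $x^k$ uses $k+1$ rounds of two queries each. So the plug-in scheme needs at most one round more than its competitor. It never needs more than $K_0+1$ rounds, even when the depth of the competitor is proportional to $n$.
\end{remark}

\subsection{Extension to Identical Data}

For a general prior the attainable error can fall abruptly as the noise decreases, which is why Theorem~\ref{thm:main} uses a margin. Since the error is bounded, it cannot fall abruptly at many noise levels.

\begin{thm}\label{thm:same}
For all $\varepsilon,\beta\in(0,1/2)$ there are positive $c,\Lambda,\Gamma,K_0,n_0$ such that, for every $n\ge n_0$ and every $\cP$, some $\Lambda$-regular denoiser has the following property. For each $\Sigma$ with $\|\Sigma\|\le1$ and $\|\Sigma\|_F^2\ge\beta n$, there is an exceptional subset of $[\beta,1]$ of Lebesgue measure at most $\varepsilon$. For every other $\sigma\in[\beta,1]$ and every method satisfying~\eqref{eq:budget}, Alg.~\ref{alg} run on the same data $y$ satisfies
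$$
\PP\big(\|x^{K_0}-x\|^2\le\|\hat x-x\|^2+\varepsilon\big)\ge1-\varepsilon .
$$
\end{thm}

\begin{remark}
Both theorems assert the existence of $D$. Its construction is not efficient, and the constants are not of practical size. The randomness of $O$ is essential: a convolution can be stored in the weights with far fewer than $n^2$ bits and is not covered.
\end{remark}

\section{Applications}

\textbf{Safeguarded iterations.} Apply either single-block version of FIMA~\cite{fima} to~\eqref{eq:model}, with a least squares fidelity, any proximable penalty $g$, a ridge solve for $\mathcal A_f$, and any $\mathcal A_g$ that makes no operator calls. One iteration takes at most four rounds and eight queries, including the acceptance test and the refinement. If $\mathcal A_g$ is trained without the operator, both theorems therefore cover every stopping rule that acts within $cn/8$ iterations. They also show that the two kinds of modules chosen empirically in~\cite{fima} suffice, once they are coupled as in Alg.~\ref{alg}.

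\textbf{Training on measured pairs.} Suppose that $\theta$ is computed from operator-independent data and $N$ independent pairs $(x_i,Tx_i+\sigma w_i)$. The capacity bound for the Gaussian channel gives $S\le\frac{Nn}2\log(1+\beta^{-2})$. Thus~\eqref{eq:budget} holds whenever $(N+1)Q$ is a sufficiently small multiple of $n$, however many weights are adjusted.

\textbf{Barriers that training cannot cross.} A lower bound for denoising at a single noise level yields a lower bound for all trained methods within the budget.

\begin{cor}\label{cor:barrier}
Consider admissible problems with fixed $\beta$ and $n\to\infty$. Fix $s^\dagger\in(0,\smax]$ and $\gamma^\dagger\ge1$, and put $m^\dagger=1/(\gamma^\dagger+s^\dagger)$. Suppose that $\limsup_n\psi_\sigma(\gamma^\dagger)<s^\dagger$, and that every sequence of estimators of $x$ from an observation of precision $s^\dagger$ has squared error at least $m^\dagger-o_\PP(1)$. Then every sequence of methods with $(S+n)Q=o(n^2)$ has squared error at least $m^\dagger-o_\PP(1)$.
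\end{cor}

A binary prior shows that the order of the budget is correct.

\begin{prop}\label{prop:sharp}
Let $x$ be uniform on $\{\pm n^{-1/2}\}^n$, let $\Sigma$ project onto $n/5$ coordinates, and let $n\to\infty$ through multiples of $5$.
\begin{enumerate}
\item[(a)] For every fixed $\sigma\in(0,1]$, all methods with $(S+n)Q=o(n^2)$ have squared error at least $1/2-o_\PP(1)$. This includes Alg.~\ref{alg} with boundedly many iterations and any denoiser independent of $O$.
\item[(b)] For every sufficiently small fixed $\sigma$, squared error at most $1/100$ is attained with probability $1-o(1)$ by a method with $S\le n^2\log(3/\sigma)$ and $Q=2$, and also by a method with $S=0$ and $Q=n/5+1$.
\end{enumerate}
\end{prop}

\section{Conclusion}

For noisy rotationally invariant linear problems and arbitrary unit-norm priors, a ridge solve and one regular denoiser match, in the sense of Theorems~\ref{thm:main} and~\ref{thm:same}, every learned iteration within the budget~\eqref{eq:budget}. The budget has the right order at its two ends, bounded $Q$ and $S=0$. We do not know whether the product $SQ$ is the right measure in between. It also remains open to identify the priors for which the denoiser can be learned efficiently.

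\appendices
\section{Proofs}

\subsection{Preliminaries}

The letter $\xi$, with any decoration, denotes a standard noise, and $\Pi_V$ is the orthogonal projection onto $V$. We use the following standard facts.

\begin{enumerate}
\item[(F1)] Suppose that a Haar matrix is queried, each query being a function of earlier answers and independent randomness. Given the answers and that randomness, it is Haar distributed among the orthogonal matrices consistent with the answers (see, e.g.,~\cite{vamp}).
\item[(F2)] A $1$-Lipschitz function of $\xi$ has variance at most $1/n$ and exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. For a uniform unit vector in $\R^N$, the tail bound is $e^{-(N-2)t^2/2}$~\cite{ledoux}.
\item[(F3)] If $\sum_i\lambda_i^2=s$, an observation $r$ of precision $s$ can be split, without knowing $x$, into vectors $\lambda_ix+\xi_i$ with independent $\xi_i$. To do so, mix $\sqrt s\,r$ with fresh noises by an orthogonal matrix whose first column is $\lambda/\sqrt s$.
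\item[(F4)] For $F$ with values in $[0,1]$, Cauchy--Schwarz gives
$$\E F(\mu'+\tau\xi)\le(\E F(\mu+\tau\xi))^{1/2}\exp\big(n\|\mu-\mu'\|^2/(2\tau^2)\big).$$
\item[(F5)] Let $0<p<1$ and $\xi'=\varrho\xi+\sqrt{1-\varrho^2}\,\xi''$, with $\xi''$ independent of $\xi$ and $0\le\varrho\le1-p$. Reverse hypercontractivity~\cite{borell,mossel} states that $\E F(\xi)F'(\xi')\ge(\E F^p\,\E F'^p)^{1/p}$ for nonnegative $F,F'$. If their values lie in $[0,1]$, this is at least $(\E F\,\E F')^{1/p}$.
\item[(F6)] For two laws and an event $E$, $\PP(E)\le(\mathrm{KL}(\PP\|\PP')+\log2)/\log(1/\PP'(E))$.
\end{enumerate}

Let $\ell$ be a uniformly chosen eigenvalue of $\Sigma^\top\Sigma$ and put $X_\sigma=(\gamma+\ell/\sigma^2)^{-1}$. Then
$$
M_\sigma=\E X_\sigma,\qquad \psi_\sigma=\frac{\E[\ell X_\sigma]}{\sigma^2\E X_\sigma},\qquad \frac{d\psi_\sigma}{d\gamma}=\frac{\E X_\sigma^2}{(\E X_\sigma)^2}-1 .
$$
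So $M_\sigma$ is decreasing and $1$-Lipschitz on $[1,\infty)$, and $\psi_\sigma$ is nondecreasing with values in $[0,\sigma^{-2}]$. For $\sigma\in[\beta/2,1]$ and $\gamma\in[1,\Gamma]$ we have $(\Gamma+\smax)^{-1}\le X_\sigma\le1$. Hence $\psi_\sigma$ is Lipschitz there, and $M_\sigma$ and $1-\gamma M_\sigma=\E[\ell X_\sigma]/\sigma^2$ are bounded below, with constants depending only on $\beta,\Gamma$. For admissible $\sigma$ and $\sigma'=(1-\varepsilon)\sigma$,
\begin{equation}
\psi_{\sigma'}(\gamma)-\psi_\sigma(\gamma)\ge M_\sigma-M_{\sigma'}
=(\sigma'^{-2}-\sigma^{-2})\E[\ell X_\sigma X_{\sigma'}]\ge\frac{\varepsilon\beta}{(\Gamma+\smax)^2}=:4\Delta .\label{eq:gap}
\end{equation}

\subsection{Removing the Trained Weights}

\begin{lem}\label{lem:weights}
For all $a,\kappa,\eta\in(0,1)$ there are positive $c,n_0$, depending also on $\beta$, with the following property. For $n\ge n_0$ and every $(S,Q,K)$-method satisfying~\eqref{eq:budget}, there is a method with $S=0$, $K$ rounds and at most $\kappa n-1$ queries whose output $\hat x^\circ$ satisfies, for every Borel set $E$,
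$$
\PP((x,\hat x^\circ)\in E)\le e^{-an}\quad\Longrightarrow\quad\PP((x,\hat x)\in E)\le\eta .
$$
\end{lem}

\begin{proof}
Put $\zeta=\beta\sqrt a/8$, $d_1=\lfloor\kappa n/3\rfloor$, $d_2=\lfloor\eta\zeta^2d_1/8\rfloor$ and $N=\lfloor d_2/(Q+1)\rfloor$. Since $Q\le cn$, we have $N\ge d_2/(4Q)$ for small $c$. Let $W$ be spanned by the top $d_1$ eigenvectors of $\E xx^\top$. The remaining eigenvalues are at most $1/d_1$. So every random subspace $V\perp W$ that is independent of $x$ and has dimension at most $d_2$ satisfies
\begin{equation}
\PP(\|\Pi_Vx\|>\zeta)\le d_2/(d_1\zeta^2)\le\eta/8 .\label{eq:V}
\end{equation}

\emph{A hybrid experiment.} Run the method on $N$ independent instances $(x_i,w_i)$ with the same $(\theta,O)$. Let $H_0=(\theta,O|_W)$. Let $H_i$ consist of $H_{i-1}$, $x_i$, $w_i$, $Ox_i$ and the answers in run $i$. In a reference experiment, draw $H_0$ in the same way and then resample $O$ from the Haar law given $O|_W$. By data processing, the divergence of the true law of $H_N$ from its reference law is at most the conditional mutual information of $\theta$ and $O$ given $O|_W$. This is at most $S$, because $O|_W$ is a function of $O$.

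By the chain rule and (F1), for some $i$ the true law of $H_i$ has divergence at most $S/N$ from the following \emph{hybrid law}. Draw $H=H_{i-1}$ from its true law. It records a partial isometry $O_H$ on a space $W\oplus V$, with $V\perp W$ and $\dim V\le d_2$. Then run a fresh instance $(x,w)$ with a Haar extension $O_1$ of $O_H$ as the operator.

\emph{The new method.} It first queries its own operator $O$ on $W$. Using private randomness, it draws $H$ from the true conditional law of $H_{i-1}$ given this restriction. It then queries $O$ on $V$, padding to $d_2$ queries. All these forward queries join the first round.

The space $Z=OV+O_HV$ is orthogonal to $OW$. The method chooses measurably an orthogonal $R$ that fixes $Z^\perp$ pointwise and satisfies $RO=O_H$ on $V$. By (F1), $O_1=RO$ is a Haar extension of $O_H$ given $H$. The method now runs the original rule with the weights in $H$, the operator $O_1$, and its own data $\Sigma Ox+\sigma w$. Each query to $O_1$ costs one query to $O$ of the same kind. The total $d_1+d_2+Q$ is at most $\kappa n-1$.

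\emph{Comparison.} With data $\Sigma O_1x+\sigma w$, this run would have exactly the hybrid law. Let $x'$ be the component of $x$ orthogonal to $W\oplus V$. On the event $A=\{\|\Pi_Vx\|\le\zeta\}$,
$$
\|O_1x-Ox\|\le2\|\Pi_ZOx\|\le2\zeta+2\|\Pi_ZOx'\| .
$$
Given $x$, $H$ and $O|_{W\oplus V}$, the vector $Ox'$ is uniform on a sphere of radius at most one in a space of dimension at least $n/2$. The projection of $Z$ onto that space has dimension at most $d_2\le\zeta^2n/24$. By (F2), $\|\Pi_ZOx'\|\le\zeta$ except with probability $e^{-\zeta^2n/16}$.

Apply (F4) to the data, conditionally on $(x,H,O)$, and then Jensen's inequality. The hybrid probability of $A\cap\{(x,\hat x)\in E\}$ is at most
$$
e^{-\zeta^2n/16}+e^{-an/2}e^{8\zeta^2n/\beta^2}\le e^{-a'n},
$$
where $a'>0$ depends only on $a,\beta$. By (F6), its true probability is at most $(4SQ/d_2+\log2)/(a'n)$. This is below $\eta/2$ for small $c$ and large $n$. Adding~\eqref{eq:V} finishes the proof.
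\end{proof}

\subsection{Replacing the Operator by Gaussian Observations}\label{sec:sim}

Consider a method with $S=0$. Treat its output as one more forward query, forming round $K+1$, and let $q\le\kappa n$ be the total number of queries. After $t$ queries it knows $O$ as a map from a space $V_t$ onto a space $U_t$. Replace each query by its normalized component orthogonal to the known space, or by any new direction if that component vanishes. We may thus assume that $V_t$ and $U_t$ have orthonormal bases $v_1,\dots,v_t$ and $u_1,\dots,u_t$, where $(v_i,u_i)$ is the $i$-th query and answer in the appropriate order. Define
$$
\rho_t=\dist(x,V_t),\qquad s(t)=\sum_{i\le t,\ i\text{ adjoint}}(\rho_i^{-2}-\rho_{i-1}^{-2}),\qquad\gamma(t)=\rho_t^{-2}-s(t).
$$
Forward steps can only increase $\gamma$, adjoint steps can only increase $s$, and each leaves the other quantity fixed. Also $\gamma(0)=1$ and $\|\hat x-x\|\ge\rho_q$. A forward step that gives $\rho_t=0$ has $\gamma(t)=\infty$.

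For a small $\nu\in(0,\beta/2)$, generate the data in two stages:
$$
z=Ox+\nu w',\qquad y=\Sigma z+w''.
$$
Here $w'$ is a standard noise, and $w''$ is an independent centered Gaussian with covariance $(\sigma^2I-\nu^2\Sigma\Sigma^\top)/n$. The \emph{record} at time $t$ is $(x,z,y,\theta,(u_i,v_i)_{i\le t})$. Put $\tilde\rho_t=\dist(z,U_t)$, $A_i=\langle v_i,x\rangle$ and $B_i=\langle u_i,z\rangle$. For fixed $\rho_*\in(0,1)$, let
$$
\mathcal R_t=\Big\{\rho_t\ge\rho_*,\ \ \big|\|z\|-1\big|\le2\nu,\ \ \sum_{i\le t}(A_i-B_i)^2\le4\nu^2\Big\}.
$$
Under the true law the last two conditions follow from $\|w'\|\le2$, which fails with probability at most $e^{-n/2}$.

The \emph{simulator} has no operator. It takes $x\sim\cP$, an independent standard noise $z$, and $y=\Sigma z+w''$. It draws independent $\lambda_i$ with the Cauchy density $\pi_n(\lambda)=\sqrt n/(\pi(1+n\lambda^2))$. A forward query is answered by the normalized projection of $\lambda_iz+\xi_i$ onto $U_{i-1}^\perp$. An adjoint query is answered by the normalized projection of $\lambda_ix+\xi_i$ onto $V_{i-1}^\perp$. Let
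$$
\mathcal L_t=\Big\{\sum_{i\le t,\text{ adjoint}}\lambda_i^2\le s(t)+\eta,\quad 1+\sum_{i\le t,\text{ forward}}\lambda_i^2\le\gamma(t)+\eta\Big\}.
$$

\begin{lem}\label{lem:sim}
Fix $\rho_*,\eta,a>0$. If $\nu$ is small enough, then $\kappa$ is small enough, and then $n$ is large enough, every $t<q$ and every Borel set of records $E\subset\mathcal R_t$ satisfy
$$
\PP(E)\le e^{an}\,\PP_{\rm sim}(E\cap\mathcal L_t).
$$
\end{lem}

\begin{proof}
Here $C$ depends only on $\rho_*$. We compare densities with respect to a \emph{null law}, in which $(x,z,y,\theta)$ is as in the simulator and the answers come from an independent Haar matrix. By (F1), each null answer is uniform on the unit sphere of the relevant complement.

Since $\rho_i^2=1-\sum_{j\le i}A_j^2$ and $\tilde\rho_i^2=\|z\|^2-\sum_{j\le i}B_j^2$, on $\mathcal R_t$ we have $|\rho_i^2-\tilde\rho_i^2|\le C\nu$ for $i\le t$. Also $\sum_i|A_i^2-B_i^2|\le C\nu$ by Cauchy--Schwarz. For small $\nu$ it follows that $\rho_*/2\le\tilde\rho_i\le2$ and
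\begin{equation}
\sum_{i\le t}\Big|\frac{A_i^2}{\rho_i^2}-\frac{B_i^2}{\tilde\rho_i^2}\Big|
+\sum_{i\le t}\Big|\frac{A_i^2}{\rho_i^2\rho_{i-1}^2}-\frac{B_i^2}{\tilde\rho_i^2\tilde\rho_{i-1}^2}\Big|\le C\nu .\label{eq:close}
\end{equation}

\emph{The true density.} Let $\phi$ be the density of a standard noise. The true law of $(x,z,y,\theta,O)$ has density $\nu^{-n}\phi((z-Ox)/\nu)/\phi(z)$ with respect to the null law. Take its null conditional expectation given the record. By (F1), the record has density $\phi_t(z)/\phi(z)$, where $\phi_t$ is the density of
$$
\textstyle\sum_{i\le t}A_iu_i+\rho_t\,e+\nu w'
$$
and $e$ is uniform on the unit sphere of $U_t^\perp$.

The component of this vector in $U_t$ has density at most $(n/(2\pi\nu^2))^{t/2}$. The component in $U_t^\perp$ is independent of it and rotationally invariant. Its norm is $\nu/\sqrt n$ times a noncentral chi variable. Such a variable is a Poisson mixture of chi variables, so its density is at most one. By Stirling's formula, the unit sphere of $\R^{n-t}$ has area at least $C^{-1}(2\pi \mathrm e/n)^{(n-t)/2}$. On $\mathcal R_t$ we also have $\phi(z)\ge(n/(2\pi \mathrm e))^{n/2}e^{-4\nu n}$. Therefore
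\begin{equation}
\frac{\phi_t(z)}{\phi(z)}\le\frac{C\sqrt n}{\nu}\Big(\frac2\nu\Big)^te^{4\nu n}\,\tilde\rho_t^{-(n-t-1)} .\label{eq:true}
\end{equation}

\emph{The simulated density.} Consider a forward step $i$, and let $e$ now be the unit vector along $\Pi_{U_{i-1}^\perp}z$. Write the answer as $(h_ie+e')/\sqrt{1+h_i^2}$, with a unit vector $e'\perp e$. Then $h_i=B_i/\tilde\rho_i$. Under both the null law and the simulator, given the past, $e'$ is uniform and independent of $h_i$. The null density of $h_i$ is a scaled Student density, at most $\sqrt n(1+h^2)^{-(n-i+1)/2}$.

In the simulator $h_i=(\lambda_i\tilde\rho_{i-1}+G)/R$. Here $G\sim\mathcal N(0,1/n)$, $nR^2\sim\chi^2_{n-i}$, and $\lambda_i,G,R,e'$ are independent. For $\kappa\le1/2$ and large $n$, the event $\{|G|\le n^{-1/2},\ 1/2\le R\le1\}$ has probability at least $1/4$. On this event
$$
|\lambda_i|\le l_i:=(|h_i|+n^{-1/2})/\tilde\rho_{i-1}.
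$$
Given $(G,R)$, the density of $h_i$ is $(R/\tilde\rho_{i-1})\,\pi_n((hR-G)/\tilde\rho_{i-1})$. So the law of $h_i$ restricted to $\{|\lambda_i|\le l_i\}$ has density at least $\pi_n(l_i)/16$. For an adjoint step the same holds with $h_i=A_i/\rho_i$ and with $\rho_{i-1}$ in place of $\tilde\rho_{i-1}$.

Multiplying over the steps, the simulated law restricted to $\{|\lambda_i|\le l_i\text{ for all }i\le t\}$ has density at least
\begin{equation}
\prod_{i\le t}\frac{(1+h_i^2)^{(n-t)/2}}{16\pi(1+nl_i^2)}\label{eq:simdens}
\end{equation}
on $\mathcal R_t$ with respect to the null law.

Now $A_i^2/(\rho_i^2\rho_{i-1}^2)=\rho_i^{-2}-\rho_{i-1}^{-2}$. By~\eqref{eq:close}, the sums of $l_i^2$ over the adjoint and forward steps exceed $s(t)$ and $\gamma(t)-1$, respectively, by at most $C(\nu+\sqrt\kappa)$. Thus the restriction implies $\mathcal L_t$. It also follows that $\sum_il_i^2\le C$, so $\prod_i(1+nl_i^2)\le(1+Cn/t)^t$ by the arithmetic-geometric mean inequality. Finally, $\prod_i(1+B_i^2/\tilde\rho_i^2)=\|z\|^2/\tilde\rho_t^2$, so~\eqref{eq:close} gives $\prod_i(1+h_i^2)^{1/2}\ge e^{-C\nu}/\tilde\rho_t$.

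The ratio of~\eqref{eq:true} to~\eqref{eq:simdens} is therefore at most
$$
\frac{C\sqrt n}\nu\,e^{C\nu n}\Big(\frac{Cn}{\nu t}\Big)^t ,
$$
where the last factor is one if $t=0$. Since $t\le\kappa n$, this is at most $e^{an}$ when the parameters are chosen in the stated order.
\end{proof}

\subsection{Construction of the Denoiser}

Let $\cG$ be the set of positive multiples of $\eta$ not exceeding $\smax$. A \emph{guesser} $G$ is a family of randomized maps $G_s:\R^n\to\cB$, indexed by $s\in\cG$. Given $b>0$, it \emph{reaches} $(s,m)\in\cG^2$ at $x$ if
$$
\PP\big(\|G_s(x+\xi/\sqrt s)-x\|^2\le m\big)\ge e^{-bn}.
$$

\begin{lem}\label{lem:den}
For all $\beta$ and $\eta\in(0,1)$ there are positive $b,\Lambda,n_0$ such that, for every $n\ge n_0$ and every $\cP$, some $\Lambda$-regular denoiser has the following properties.
\begin{enumerate}
\item[(i)] $m_x(s')\le1/(1+s')+6\eta$ for all unit $x$ and $s'\in[3\eta,\smax]$.
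\item[(ii)] Every guesser $G$ has a Borel set $\mathcal X_G$ with $\cP(\mathcal X_G)\ge1-\eta$ such that, whenever $G$ reaches $(s,m)$ at $x\in\mathcal X_G$, we have $m_x(s')\le m+\eta$ for all $s'\in[s+2\eta,\smax]$.
\end{enumerate}
\end{lem}

\begin{proof}
All constants depend only on $\beta,\eta$. The value of $b$ is fixed in Step 2.

\emph{Step 1: finitely many guessers.} Start with $r\mapsto sr/(1+s)$, projected onto $\cB$. Its mean squared error is at most $1/(1+s)$. By Markov's inequality, for large $n$ it reaches $(s,m)$ at every $x$ whenever $m\ge1/(1+s)+\eta$.

Suppose that some guesser, on a set of $x$ of probability greater than $\eta$, reaches a pair that no guesser chosen so far reaches at $x$. Add it to the collection and repeat. Each addition raises the expected number of reached pairs by more than $\eta$, so there are at most $|\cG|^2/\eta$ additions. For large $n$, the uniform mixture $G^*$ of the collection attains each of these pairs with probability at least $e^{-2bn}$.

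For $\hat s\in[2\eta,\smax]$, let $\mu_x(\hat s)$ be the least $m$ such that a chosen guesser reaches $(s,m)$ at $x$ for some $s\le\hat s-\eta$. This is nonincreasing in $\hat s$. Both (i) and (ii) follow if we construct $D$ with
\begin{equation}
m_x(s')\le\mu_x(s'-\eta)+\eta\qquad\text{for all unit }x\text{ and }s'\in[3\eta,\smax].\label{eq:goal}
\end{equation}

\emph{Step 2: amplification.} Take an observation of known precision $\hat s\in[2\eta,\smax]$. Add noise to lower its precision to $\hat s-\eta/3$. Split the result into independent observations $r_1,r_2$ of precisions $\hat s-2\eta/3$ and $\eta/3$. Put $p=\eta/(6\smax)$ and $L=\lceil e^{4bn/p}\rceil$. For each $s\in\cG$ with $s\le\hat s-\eta$, repeat the following $L$ times independently: add noise to $r_1$ to obtain precision $s$, and apply $G^*_s$. Output the candidate nearest to $r_2$.

Fix $x$ and a pair $(s,m)$ that attains $\mu_x(\hat s)$. The noises in $r_1$ and in its degraded copy have correlation $\sqrt{s/(\hat s-2\eta/3)}\le1-p$. Let $A$ be the set of $r_1$ for which one trial has squared error at most $m$ with conditional probability below $e^{-3bn/p}$. By (F5),
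$$
(\PP(A)e^{-2bn})^{1/p}\le e^{-3bn/p},
$$
so $\PP(A)\le e^{-bn}$. Outside $A$, all $L$ trials fail with probability at most $\exp(-e^{bn/p})\le e^{-bn}$.

The candidates $v$ are independent of $r_2-x$. Hence they all satisfy $|\langle v,r_2-x\rangle|\le\eta/16$, except with probability $2|\cG|Le^{-\eta^3n/6144}$. Choose $b$ so small that this is at most $e^{-bn}$ for large $n$. Up to a term independent of $v$, we have $\|v-r_2\|^2=\|v-x\|^2-2\langle v,r_2-x\rangle$. So the output has squared error at most $\mu_x(\hat s)+\eta/4$, except with probability $3e^{-bn}$.

\emph{Step 3: robustness.} By Markov's inequality, the conditional failure probability given the input $x+\xi/\sqrt{\hat s}$ is at most $e^{-bn/2}$, except for $\xi$ in a set of probability $3e^{-bn/2}$. The procedure begins by adding a standard noise multiplied by at least $\sqrt{\eta/3}/\smax$. By (F4), there is a constant $h>0$ such that the failure probability is at most $e^{-bn/8}$ at every point within distance $h$ of such an input. Let $D_{\hat s}(r)$ be the mean output on input $r$. By convexity, its squared error at all these points is at most $\mu_x(\hat s)+\eta/3$ for large $n$.

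Next we remove the knowledge of the precision. Choose finitely many levels $\hat s$ whose values $\hat s^{-1/2}$ form an $h'$-net of $[\smax^{-1/2},(2\eta)^{-1/2}]$. Define $D_0(r)=D_{\hat s}(r)$, using the level for which $\hat s^{-1/2}$ is nearest to $(\|r\|^2-1)_+^{1/2}$.

Let $s'\in[3\eta,\smax]$. With probability $1-o(1)$, every $r'$ within $h'$ of $x+\xi/\sqrt{s'}$ selects a level with $|\hat s^{-1/2}-s'^{-1/2}|\le Ch'$, and $\|\xi\|\le2$. For a small constant $h'$, this gives $\hat s\ge s'-\eta$ and $\|r'-x-\xi/\sqrt{\hat s}\|\le h$. Take a union bound over the levels. We obtain a set $R_{x,s'}$ that contains $x+\xi/\sqrt{s'}$ with probability $1-o(1)$, uniformly in $x,s'$, such that
\begin{equation}
\dist(r,R_{x,s'})<h'\quad\Longrightarrow\quad\|D_0(r)-x\|^2\le\mu_x(s'-\eta)+\eta/3 .\label{eq:robust}
\end{equation}

\emph{Step 4: regularity.} For $v\in\cB$, define
$$
\Phi_r(v)=\sup_{x,s'}\Big[\|v-x\|^2-\mu_x(s'-\eta)-\frac9{h'}\dist(r,R_{x,s'})\Big],
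$$
and let $D_1(r)$ minimize $\Phi_r$ over $\cB$. By~\eqref{eq:robust} and $\|v-x\|^2\le9$, we have $\Phi_r(D_0(r))\le\eta/3$. Hence $\|D_1(r)-x\|^2\le\mu_x(s'-\eta)+\eta/3$ for $r\in R_{x,s'}$.

The function $\Phi_r(v)-\|v\|^2$ is convex in $v$ and $(9/h')$-Lipschitz in $r$. Adding the strong convexity inequalities at two minimizers gives
$$
\|D_1(r)-D_1(r')\|^2\le(9/h')\|r-r'\| .
$$
On a maximal $\delta$-separated subset of $\R^n$, the map $D_1$ is therefore $3/\sqrt{h'\delta}$-Lipschitz. By Kirszbraun's theorem~\cite{bl}, this restriction extends to $\R^n$ with the same constant. Projecting onto $\cB$ gives a Lipschitz map $D_2$ with $\|D_2-D_1\|\le6\sqrt{\delta/h'}\le\eta/100$, for a small constant $\delta$.

Finally put $D(r)=\E D_2(r+\delta'\xi)$, with a constant $\delta'$ so small that $\|D-D_2\|\le\eta/100$. Then $D$ is smooth and Lipschitz, and so is
$$n^{-1}\dv D(r)=\E\langle\xi,D_2(r+\delta'\xi)\rangle/\delta'.$$
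On $R_{x,s'}$ the squared error of $D$ is at most $\mu_x(s'-\eta)+\eta/2$. Elsewhere it is at most $9$. This proves~\eqref{eq:goal} for large $n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:schedule}}

\begin{proof}
Here $C$ depends only on $\beta,\Gamma$. It suffices to prove the statement for small $\eta$ with $C\eta$ in place of $\eta$. Take $b,\Lambda,D$ from Lemma~\ref{lem:den}, which gives (a). Put
$$
\rho_*^{-2}=\Gamma+\beta^{-2}+1,\qquad a=\tfrac14\min\{b,\eta^2/32\}.
$$
Choose $\nu$ and then $\kappa$ small enough for Lemma~\ref{lem:sim} and the estimates below. Take $c$ from Lemma~\ref{lem:weights}. We analyze the method with $S=0$ supplied by that lemma, in the notation of Sec.~\ref{sec:sim}. The record at time $t$ determines query $t+1$.

\emph{Adjoint steps.} Suppose that step $t+1$ is adjoint. In the simulator put $\hat\gamma=1+\sum_{i\le t,\text{ forward}}\lambda_i^2$. Condition on $x,y,\theta$, the $\lambda_i$, and the $t$ vectors $\lambda_iz+\xi_i$ or $\lambda_ix+\xi_i$ that produced the answers. Then $U_{t+1}$ is fixed, and $z$ is Gaussian with covariance
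$$
\tfrac1n\big(\hat\gamma I+\Sigma^\top(\sigma^2I-\nu^2\Sigma\Sigma^\top)^{-1}\Sigma\big)^{-1}.
$$
This matrix is at most $I/n$ and has trace at least $M_\sigma(\hat\gamma)-\nu^2/\beta^2$. Thus $\E\tilde\rho_{t+1}^2\ge M_\sigma(\hat\gamma)-\nu^2/\beta^2-\kappa$. The variance bound in (F2) gives $(\E\tilde\rho_{t+1})^2\ge M_\sigma(\hat\gamma)-\eta/2$. The tail bound then gives
$$
\PP_{\rm sim}\big(\tilde\rho_{t+1}^2<M_\sigma(\hat\gamma)-\eta\big)\le e^{-\eta^2n/32}\le e^{-4an}.
$$
On $\mathcal L_t$ we have $M_\sigma(\hat\gamma)\ge M_\sigma(\gamma(t))-\eta$. By Lemma~\ref{lem:sim}, the event $\mathcal R_t\cap\{\tilde\rho_{t+1}^2<M_\sigma(\gamma(t))-2\eta\}$ has true probability at most $e^{-3an}$. Under the true law, $\|w'\|\le2$ implies $|\rho_{t+1}-\tilde\rho_{t+1}|\le2\nu$. So, outside these exceptional events,
\begin{equation}
\rho_t\ge\rho_*\quad\Longrightarrow\quad\rho_{t+1}^2\ge M_\sigma(\gamma(t))-3\eta .\label{eq:adj}
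\end{equation}

\emph{Forward steps.} We turn the simulator into a guesser $G$. Given an observation of precision $s$, draw $t$ uniformly from $\{0,\dots,q-1\}$ and draw $\lambda_1,\dots,\lambda_t$. Output zero unless step $t+1$ is forward and
$$
\lambda_0^2:=s-\sum_{i\le t,\text{ adjoint}}\lambda_i^2\ge0 .
$$
Otherwise use (F3) to produce $\lambda_0x+\xi_0$ and the vectors $\lambda_ix+\xi_i$ for the adjoint steps. Everything else in the simulator can be generated without $x$. Run it for $t$ steps. Output a uniform point of the ball of radius $2$ in the space $V^+$ spanned by $V_{t+1}$ and $\lambda_0x+\xi_0$.

For $(s,m)\in\cG^2$ and a forward step $t+1$, define the set of records
$$
E_{t,s,m}=\mathcal R_t\cap\Big\{s\ge s(t)+\eta,\ \ m\ge\frac1{\gamma(t+1)+s}+3\eta,\ \ G\text{ does not reach }(s,m)\text{ at }x\Big\}.
$$
On $E_{t,s,m}\cap\mathcal L_t$ we have $\lambda_0^2\ge s-s(t)-\eta\ge0$. The noise $\xi_0$ is independent of the record and the $\lambda_i$. Approximate $\Pi_{V_{t+1}^\perp}x$ by $\lambda_0(\rho_{t+1}^{-2}+\lambda_0^2)^{-1}\Pi_{V_{t+1}^\perp}(\lambda_0x+\xi_0)$. This gives
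$$
\E_{\xi_0}\dist(x,V^+)^2\le\frac1{\rho_{t+1}^{-2}+\lambda_0^2}\le\frac1{\gamma(t+1)+s-\eta}\le\frac1{\gamma(t+1)+s}+\eta .
$$
By Markov's inequality, $\dist(x,V^+)^2\le m-\eta$ with conditional probability at least $\eta/2$. The uniform point falls within $\sqrt\eta$ of $\Pi_{V^+}x$ with probability at least $(\sqrt\eta/2)^{q+1}$, and its squared error is then at most $m$. At any $x$ where $G$ does not reach $(s,m)$, its total success probability is below $e^{-bn}$. Therefore, for small $\kappa$,
$$
\PP_{\rm sim}(E_{t,s,m}\cap\mathcal L_t)\le\frac{2q}\eta\Big(\frac2{\sqrt\eta}\Big)^{q+1}e^{-bn}\le e^{-3an}.
$$
Lemma~\ref{lem:sim} gives $\PP(E_{t,s,m})\le e^{-2an}$.

Suppose that $\|w'\|\le2$, $x\in\mathcal X_G$, and none of these events occurs. Given $s'\in[s(t)+4\eta,\smax]$, choose $s\in\cG\cap(s'-3\eta,s'-2\eta]$ and the least $m\in\cG$ with $m\ge1/(\gamma(t+1)+s)+3\eta$. If $\rho_t\ge\rho_*$, then $G$ reaches $(s,m)$ at $x$. By Lemma~\ref{lem:den}(ii),
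\begin{equation}
\rho_t\ge\rho_*\quad\Longrightarrow\quad m_x(s')\le\frac1{\gamma(t+1)+s'}+8\eta\quad\text{for all }s'\in[s(t)+4\eta,\smax].\label{eq:fwd}
\end{equation}

\emph{The schedule.} The union of all the exceptional events has probability at most $e^{-an}$ for large $n$. Work outside it, with $x\in\mathcal X_G$. We claim that, as long as $\gamma(t)\le\Gamma$,
\begin{equation}
s(t)\le\psi_\sigma(\gamma(t))+C\eta\qquad\text{and}\qquad\rho_t\ge\rho_* .\label{eq:inv}
\end{equation}
The first inequality implies the second, because $\rho_t^{-2}=\gamma(t)+s(t)$ and $\psi_\sigma\le\beta^{-2}$. It holds at $t=0$. A forward step preserves it because $\psi_\sigma$ is nondecreasing. After an adjoint step, it follows directly from~\eqref{eq:adj}. In particular the constant does not grow with $t$.

Let $J$ be the first round in which $\gamma$ exceeds $\Gamma$, and put $\gamma_J=\Gamma$. If there is no such round, put $J=K+1$ and $\gamma_J=\gamma(q)$. For $j<J$, let $\gamma_j$ and $s_j$ be the values at the end of round $j$. Then~\eqref{S2} follows from~\eqref{eq:inv}. Condition~\eqref{S1} follows from~\eqref{eq:fwd} at the last forward step of round $j$ that starts with $\gamma\le\Gamma$. If $\gamma_J=\Gamma$, the right side of~\eqref{S3} is nonpositive. Otherwise~\eqref{S3} follows from $\rho_q^{-2}=\gamma_J+s_{J-1}$.

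The set of pairs that have a schedule is closed, since $m_x(s)$ is continuous and the parameters range over a compact set. Apply Lemma~\ref{lem:weights} to the Borel set of pairs with $x\in\mathcal X_G$ and no schedule. The original method has a schedule with probability at least $1-2\eta$.
\end{proof}

\subsection{State Evolution}

For $\sigma\in[\beta/2,1]$ and $\gamma\in[1,\Gamma]$, put $X=(\gamma I+\Sigma^\top\Sigma/\sigma^2)^{-1}$, $M=M_\sigma(\gamma)$ and
$$
H_\gamma=\frac{\gamma(X-MI)}{1-\gamma M},\qquad F_\gamma=\frac{X\Sigma^\top}{\sigma(1-\gamma M)} .
$$
These matrices have bounded norms and are Lipschitz in $\gamma$. Steps 3--4 of Alg.~\ref{alg} read
$$
r^k-x=O^\top\big(H_{\gamma^k}O(v^k-x)+F_{\gamma^k}w\big).
$$
Direct calculation gives
\begin{equation}
\tr H_\gamma=0,\qquad\frac{\|H_\gamma\|_F^2/\gamma+\|F_\gamma\|_F^2}n=\frac1{\psi_\sigma(\gamma)},\qquad\frac{\|F_\gamma\|_F^2}n\ge\sigma^2 ,\label{eq:ridge}
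\end{equation}
where the last bound uses $\tr(F_\gamma\Sigma)=\sigma n$. For a fixed unit $x$, define $\omega_0=\bar\gamma_0=1$ and
\begin{equation}
\frac1{\bar s_k}=\frac{\omega_k\|H_{\bar\gamma_k}\|_F^2+\|F_{\bar\gamma_k}\|_F^2}n,\qquad
\bar\alpha_k=\sqrt{\bar s_k}\,\E\langle\xi,D(x+\xi/\sqrt{\bar s_k})\rangle,\qquad
m_x(\bar s_k)=\frac{\bar\alpha_k^2}{\bar s_k}+(1-\bar\alpha_k)^2\omega_{k+1}.\label{eq:se}
\end{equation}
The last equation defines $\omega_{k+1}$, which is nonnegative by Cauchy--Schwarz. Let $1/\bar\gamma_{k+1}$ be the point of $[1/\Gamma,1]$ nearest to $\omega_{k+1}$.

The next lemma is a uniform version of the state evolution in~\cite{plugin}. We include the conditioning argument~\cite{bolthausen,vamp} because our parameter rule differs.

\begin{lem}\label{lem:se}
Fix $\beta,\Lambda,\Gamma,K_0$ and $\delta>0$. If $\bar\alpha_k\le1-\delta$ for $k<K_0$, then $\|x^k-x\|^2-m_x(\bar s_k)\to0$ in probability as $n\to\infty$, for all $k\le K_0$. The convergence is uniform in $x$, $\Sigma$, $\sigma$ and the $\Lambda$-regular $D$.
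\end{lem}

\begin{proof}
It suffices to show that every sequence of instances has a subsequence along which the claim holds. We may thus assume that the finitely many bounded deterministic scalars below converge. Write $\approx$ when the norm of a difference tends to zero in probability.

We construct independent noises $\xi_0,\xi_0',\xi_1,\xi_1',\dots$, independent of $w$, and vectors $a_k$ and $z_k$. The vector $a_k$ is a linear combination of $\xi_0,\dots,\xi_k$, and $z_k$ is a linear combination of $\xi'_0,\dots,\xi'_k$, both with constant coefficients. With
$$
d_0=-x,\qquad h_k=H_{\bar\gamma_k}a_k+F_{\bar\gamma_k}w,\qquad d_{k+1}=\frac{D(x+z_k)-\bar\alpha_k(x+z_k)}{1-\bar\alpha_k}-x,
$$
they will satisfy $Od_k\approx a_k$, $O^\top h_k\approx z_k$, $\|d_k\|^2\approx\omega_k$ and $\|z_k\|^2\approx1/\bar s_k$.

All these vectors are Lipschitz functions of the noises, so their inner products concentrate at their means. Among the vectors constructed so far, $\langle a_j,h_k\rangle\approx0$ because $\tr H_\gamma=0$. Gaussian integration by parts gives $\E\langle z_j,D(x+z_k)\rangle\approx\bar\alpha_k\E\langle z_j,z_k\rangle$, and hence $\langle z_j,d_{k+1}\rangle\approx0$. Clearly also $\langle z_j,d_0\rangle\approx0$.

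To construct $a_k$, use the limiting Gram matrix to write $d_k=\sum_{j<k}c_jd_j+d'$. Here the $c_j$ are constants, $d'$ is asymptotically orthogonal to all earlier $d_j$ and $z_j$, and $\|d'\|\approx c_k$ for a constant $c_k$. If $c_k=0$, make no query and let $\xi_k$ be any fresh noise. If $c_k>0$, query $Od'$.

By induction, the vectors on which $O$ was known before are asymptotically orthogonal to one another, have norms bounded below, and are approximately fixed combinations of earlier $d_j$ and $z_j$. So the projection of $d'$ onto their span tends to zero. By (F1), we can couple a fresh noise $\xi_k$ with $Od'\approx c_k\xi_k$. In either case set $a_k=\sum_{j<k}c_ja_j+c_k\xi_k$.

The same construction for $O^\top$, with $h_j,a_j$ in place of $d_j,z_j$, gives $z_k$. Since $O$ preserves norms, $\|a_k\|^2\approx\omega_k$ and $\|z_k\|^2\approx\|h_k\|^2\approx1/\bar s_k$. The decomposition $D(x+z_k)-x=\bar\alpha_kz_k+(1-\bar\alpha_k)d_{k+1}$ is asymptotically orthogonal, so $\|d_{k+1}\|^2\approx\omega_{k+1}$. This completes the construction.

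Now suppose that $v^k-x\approx d_k$ and $\gamma^k\approx\bar\gamma_k$, as holds for $k=0$. Then $r^k\approx x+z_k$. Regularity and (F2) give $\|x^k-x\|^2\approx m_x(\bar s_k)$ and $\alpha^k\approx\bar\alpha_k$. Hence $v^{k+1}-x\approx d_{k+1}$. The quantity in Step 7 is approximately $(\omega_{k+1}+1/\bar s_k)-(1+1/\bar s_k)+1=\omega_{k+1}$, so $\gamma^{k+1}\approx\bar\gamma_{k+1}$. The lemma follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\Gamma=4/\varepsilon$, take $\Delta$ from~\eqref{eq:gap}, and let $K_0=\lceil\smax/\Delta\rceil$. Here $C$ depends only on $\varepsilon,\beta$. Apply Proposition~\ref{prop:schedule} with $\eta$ sufficiently small, and consider~\eqref{eq:se} at noise level $\sigma'$.

We first show by induction that $\omega_k\le1/\bar\gamma_k+C\eta$. This holds at $k=0$. If it holds at $k$, then~\eqref{eq:ridge} and~\eqref{eq:gap} give
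\begin{equation}
\psi_\sigma(\bar\gamma_k)+3\Delta\le\bar s_k\le\smax .\label{eq:gain}
\end{equation}
By~\eqref{eq:se} and Proposition~\ref{prop:schedule}(a),
$$\bar\alpha_k^2\le\bar s_km_x(\bar s_k)\le1-\frac1{2(1+\smax)},$$
which verifies the hypothesis of Lemma~\ref{lem:se}. Minimizing the last expression in~\eqref{eq:se} over $\bar\alpha_k$ gives
\begin{equation}
1/\omega_{k+1}\ge1/m_x(\bar s_k)-\bar s_k .\label{eq:ext}
\end{equation}
By (a) again, $\omega_{k+1}\le1+C\eta$. The definition of $\bar\gamma_{k+1}$ now closes the induction, with $C$ independent of $k$.

Suppose that $(x,\hat x)$ has a schedule. If $1\le j<J$ and $\bar s_k\ge s_{j-1}+\eta$, then~\eqref{S1} and~\eqref{eq:ext} give $\bar\gamma_{k+1}\ge\gamma_j-C\eta$. By~\eqref{eq:gain} and~\eqref{S2},
\begin{equation}
\bar s_{k+1}\ge\psi_\sigma(\gamma_j)+3\Delta-C\eta\ge s_j+2\Delta .\label{eq:step}
\end{equation}
Let $j_k$ be the largest $j\le J-1$ with $s_j+\eta\le\bar s_k$. It exists because $\bar s_k\ge3\Delta$.

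If $j_k<J-1$, apply~\eqref{eq:step} with $j=j_k+1$. This gives $j_{k+1}\ge j_k+1$. Since $s_{j_k+1}>\bar s_k-\eta$, it also gives $\bar s_{k+1}\ge\bar s_k+\Delta$. If $j_k=J-1$, then $j_{k+1}=J-1$, trivially when $J=1$ and otherwise by~\eqref{eq:step} with $j=J-1$. As $J-1\le K$ and $\bar s_k\le\smax$, we conclude that $j_k=J-1$ for all $k\ge\min\{K,K_0\}$.

For these $k$, conditions~\eqref{S1} and~\eqref{S3} give
$$
m_x(\bar s_k)\le\frac1{\gamma_J+s_{J-1}}+\eta\le\|\hat x-x\|^2+\frac1\Gamma+\eta\le\|\hat x-x\|^2+\frac\varepsilon2 .
$$
A schedule exists with probability at least $1-\eta\ge1-\varepsilon/2$. By Lemma~\ref{lem:se}, applied conditionally on $x$, for large $n$ we have $\|x^k-x\|^2\le m_x(\bar s_k)+\varepsilon/2$ for all $k\le K_0$ with probability at least $1-\varepsilon/2$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:same}}

\begin{proof}
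Apply Theorem~\ref{thm:main} with $\varepsilon_1=\varepsilon^3/(72+40\log(1/\beta))$, and write $\sigma'=(1-\varepsilon_1)\sigma$. Let $Y_\sigma\in[0,9]$ be the squared error of $x^{K_0}$ on the data $Tx+\sigma w$.

Alg.~\ref{alg} is itself a $(0,2K_0+2,K_0+1)$-method, and it satisfies~\eqref{eq:budget} for large $n$. Taking it as the competitor gives $\E(Y_{\sigma'}-Y_\sigma)_+\le10\varepsilon_1$ for every $\sigma\in[\beta,1]$. The measure $d\sigma/\sigma$ is invariant under scaling, so
$$
\int_\beta^1\E(Y_\sigma-Y_{\sigma'})\frac{d\sigma}\sigma\le9\,|\log(1-\varepsilon_1)|\le18\varepsilon_1 .
$$
Consequently
$$\int_\beta^1\E(Y_\sigma-Y_{\sigma'})_+\,d\sigma\le(18+10\log(1/\beta))\varepsilon_1=\varepsilon^3/4.$$
Outside a set of $\sigma$ of measure at most $\varepsilon$, the integrand is at most $\varepsilon^2/4$. This set does not depend on the competitor. For the remaining $\sigma$ we have $\PP(Y_\sigma>Y_{\sigma'}+\varepsilon/2)\le\varepsilon/2$. Combining this with Theorem~\ref{thm:main} and $\varepsilon_1\le\varepsilon/2$ proves the claim.
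\end{proof}

\subsection{Proof of Corollary~\ref{cor:barrier}}

\begin{proof}
Apply Proposition~\ref{prop:schedule} with $\Gamma\ge\gamma^\dagger$ and small $\eta$. Given $x$, the squared error of $D$ at precision $s^\dagger$ concentrates at $m_x(s^\dagger)$ by (F2). The hypothesis therefore gives $m_x(s^\dagger)\ge m^\dagger-\eta$ with probability $1-o(1)$.

On this event, consider a schedule. If $s_{j-1}+\eta\le s^\dagger$, then~\eqref{S1} gives $1/(\gamma_j+s^\dagger)\ge m^\dagger-2\eta$, so $\gamma_j\le\gamma^\dagger+C\eta$. If also $j<J$, then~\eqref{S2} gives $s_j\le\psi_\sigma(\gamma^\dagger)+C\eta\le s^\dagger-\eta$ for large $n$. By induction and~\eqref{S3}, the squared error is at least $m^\dagger-2\eta-1/\Gamma$. This holds with probability at least $1-\eta-o(1)$, and $\eta$ and $1/\Gamma$ can be taken arbitrarily small.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

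\begin{proof}
(a) Take $\beta=\min\{\sigma,1/5\}$. Given an observation of precision $s$, the coordinates of $x$ are independent. The sum of their conditional variances converges in probability to the scalar minimum mean squared error $1-\E\tanh(s+\sqrt s\,Z)$, where $Z\sim\mathcal N(0,1)$. This is at least $1-s$, because $\tanh$ is odd and $1$-Lipschitz.

Clipping the coordinates of an estimator to $[-n^{-1/2},n^{-1/2}]$ does not increase its error. After clipping, the squared error has conditional variance $O(1/n)$. So every estimator has squared error at least $1-s-o_\PP(1)$. Moreover $M_\sigma(\gamma)\ge4/(5\gamma)$, which gives $\psi_\sigma(\gamma)\le\gamma/4$. Apply Corollary~\ref{cor:barrier} with $s^\dagger=1/2$ and $\gamma^\dagger=3/2$.

(b) The unit ball of the operator norm has a $\sigma$-net of size at most $(3/\sigma)^{n^2}$. Let the weights be a net point $\hat T$ with $\|\hat T-T\|\le\sigma$. Alternatively, obtain $\hat T=T$ from $n/5$ adjoint queries. Output any $\hat x\in\{\pm n^{-1/2}\}^n$ with $\|y-\hat T\hat x\|\le3\sigma$. When $\|w\|\le2$, the true signal qualifies, and every such output satisfies $\|T(\hat x-x)\|\le6\sigma$.

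For a fixed unit vector $u$, the variable $\|Tu\|^2$ has the law $\mathrm{Beta}(n/10,2n/5)$. Hence $\PP(\|Tu\|\le t)\le(Ct)^{n/5}$ with an absolute constant $C$. By a union bound, the probability that $\|\hat x-x\|\ge1/10$ is at most $2^n(60C\sigma)^{n/5}+e^{-n/2}$. This tends to zero for small $\sigma$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{fima} R. Liu, S. Cheng, Y. He, X. Fan, Z. Lin, and Z. Luo, ``On the convergence of learning-based iterative methods for nonconvex inverse problems,'' arXiv:1808.05331, 2018.
\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{COLT}, 2020.
\bibitem{mw} A. Montanari and Y. Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101, 2022.
\bibitem{dlm} R. Dudeja, S. Liu, and J. Ma, ``Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise,'' arXiv:2405.18081, 2024.
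\bibitem{fjsw} D. Fu, C. Jones, Y. Sohn, and A. S. Wein, ``Degree-$o(n)$ optimality of approximate message passing,'' arXiv:2611.35830, 2026.
\bibitem{tyr} B. Tan, A. Yang, and C. Rush, ``Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs,'' arXiv:2608.07432, 2026.
\bibitem{ser} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{STOC}, 2018.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{lista} K. Gregor and Y. LeCun, ``Learning fast approximations of sparse coding,'' in \emph{ICML}, 2010.
\bibitem{pnp} S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{IEEE GlobalSIP}, 2013.
\bibitem{moeller} M. Moeller, T. M\"ollenhoff, and D. Cremers, ``Controlling neural networks via energy dissipation,'' in \emph{ICCV}, 2019.
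\bibitem{heaton} H. Heaton, X. Chen, Z. Wang, and W. Yin, ``Safeguarded learned convex optimization,'' arXiv:2003.01880, 2020.
\bibitem{damp} C. A. Metzler, A. Maleki, and R. G. Baraniuk, ``From denoising to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{vamp} S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{oamp} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.
\bibitem{plugin} A. K. Fletcher, S. Rangan, S. Sarkar, and P. Schniter, ``Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis,'' arXiv:1806.10466, 2018.
\bibitem{lvamp} M. Borgerding, P. Schniter, and S. Rangan, ``AMP-inspired deep networks for sparse linear inverse problems,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{ldamp} C. A. Metzler, A. Mousavi, and R. G. Baraniuk, ``Learned D-AMP: Principled neural network based compressive image recovery,'' in \emph{NeurIPS}, 2017.
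\bibitem{karan} A. Karan, K. Shah, S. Chen, and Y. C. Eldar, ``Unrolled denoising networks provably learn optimal Bayesian inference,'' in \emph{NeurIPS}, 2024.
\bibitem{unruh} D. Unruh, ``Random oracles and auxiliary input,'' in \emph{CRYPTO}, 2007.
\bibitem{cglq} K.-M. Chung, S. Guo, Q. Liu, and L. Qian, ``Tight quantum time-space tradeoffs for function inversion,'' in \emph{FOCS}, 2020.
\bibitem{lhv} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, 2019.
\bibitem{cohen} J. Cohen, E. Rosenfeld, and J. Z. Kolter, ``Certified adversarial robustness via randomized smoothing,'' in \emph{ICML}, 2019.
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.
\bibitem{mossel} E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, ``Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality,'' \emph{Israel J. Math.}, vol.~154, 2006.
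\bibitem{bl} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, vol.~1. AMS, 2000.
\bibitem{bolthausen} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, 2014.
\end{thebibliography}

\end{document}
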